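# The Complexity of Control Laws in Linearly Solvable Markov Games with Gaussian Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Linearly Solvable Markov Game with linear dynamics, Gaussian noise and a Gaussian passive policy has a closed-form value function when its costs are signed sums of Gaussians. We determine how hard it is to draw a control from the resulting optimal control law. Three numbers decide the answer: the total weight $W$ of the targets (negative terms), the ratio $\kappa$ between their precision matrices, and the curvature $\Lambda$ of the obstacles (positive terms) relative to the control cost. If $\Lambda\le1$, the law can be sampled in time $\exp(O(\kappa\log^2W))$ times a polynomial in the input size and inverse accuracy, in any dimension. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to an absolute constant, for every fixed $\kappa$ and every fixed positive bound on $\Lambda$. For every fixed bound on $\Lambda$ above $1$, sampling is NP-hard, even with a single obstacle and a common spherical covariance.**

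## I. Introduction

A control problem is solved only when one can produce the controls. Linearly solvable frameworks [1], [2] make the value function easy to describe, and it is natural to hope that the control law follows at little extra cost. This paper measures that cost.

Dvijotham and Todorov [3] introduced Linearly Solvable Markov Games (**LMGs**), whose Bellman equation is linear in the value function itself. For linear dynamics they obtained analytical value functions for mixtures of Gaussians times polynomials. They modeled obstacles by Gaussians and targets by inverted Gaussians, and proposed the method for path planning in high dimensions. They noted that the control law has no closed form, but expected it to be easy to approximate numerically [3, Sec. IV-C].

We show how far this expectation holds for costs that are signed sums of Gaussians. Obstacles and targets behave very differently. Both can make the choice of a control nonconvex. As soon as the obstacles may be curved enough to overcome the control cost, the problem is NP-hard (Theorem 3). Below that threshold, any number of targets of comparable shape can be handled in time quasi-polynomial in their total weight (Theorem 1), whereas reweighting passive samples has an exponential worst-case cost. The exponent of our algorithm is optimal in that regime, assuming the randomized Exponential Time Hypothesis (Theorem 2). The lower bounds hold for one-step games, so they also apply to the larger class of costs in [3].

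## II. Background and Notation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm E_\tau$ for expectation under $\tau$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Logarithms are natural. Inputs are rational and have total bit length $s$. To *sample a law within $\varepsilon$* is to output a point whose distribution is within total variation distance $\varepsilon$ of that law.

### B. LMGs with Gaussian Costs

Consider the dynamics $x_{t+1}=A_tx_t+B_tu_t+C_t\xi_t$, with standard Gaussian noise $\xi_t$ and passive policy $\mathcal N(0,I)$ on $\mathbb R^d$. By [3, Theorem 1], the value $v_t$ is the expected future state cost under the passive policy. The optimal controller shifts the passive policy to the *control law*

$$\pi(u)\propto\exp\left(-\tfrac12|u|^2-Q(u)\right),\qquad Q(u)=\mathrm E[v_{t+1}(x_{t+1})\mid x_t=x,\ u_t=u].$$

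Suppose every running and final cost is a signed sum of terms $\exp(-\frac12|Fx-c|^2)$. Given $x$ and $u$, each later state is Gaussian. Its mean $\bar x$ is affine in $(x,u)$, and its covariance $\Gamma$ depends on neither. The expectation of one term is

$$\det(I+F\Gamma F^T)^{-1/2}\exp\left(-\tfrac12\left|(I+F\Gamma F^T)^{-1/2}(F\bar x-c)\right|^2\right).$$

Thus $Q$ is a signed sum of Gaussians in $u$, with one term for each future cost term. Only their centers depend on $x$. Conversely, every such sum arises from the one-step game $x'=u$ with final cost $Q$.

### C. Standard Tools

**Fact 1** [4]. Let $V:\mathbb R^d\to\mathbb R$ be efficiently computable, with $0\preceq\nabla^2V\preceq2^sI$ and $V(u)\ge V(0)+\frac12|u|^2-2^s$. In time $\mathrm{poly}(s,d,1/\delta)$ one can sample the law proportional to $e^{-V}$ within $\delta$. In the same time one can estimate $\int e^{-V}$ to a factor $1\pm\delta$, with failure probability at most $\delta$.

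**Fact 2** (Bakry–Émery, see [5]). If $\tau'\propto e^{-V}$ with $\nabla^2V\succeq S\succ0$, and $\varphi=\log(d\tau/d\tau')$, then $\mathrm{KL}(\tau\|\tau')\le\frac12\mathrm E_\tau[\nabla\varphi^TS^{-1}\nabla\varphi]$.

**Fact 3** [6]. Every log-concave random vector $X$ satisfies $\mathrm E|X|^4\le C(\mathrm E|X|^2)^2$, with $C$ absolute.

The randomized Exponential Time Hypothesis (**rETH**, after [7]) states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $2^{c_0N}\mathrm{poly}(N)$.

## III. Sampling the Control Law

**Definition 1.** A *Gaussian control problem* consists of a sum $f$ of *targets* and a sum $h$ of *obstacles*:

$$f(u)=\sum_{i=1}^nw_ie^{-\ell_i(u)},\quad \ell_i(u)=\tfrac12|G_iu-\mu_i|^2,\qquad h(u)=\sum_ko_ke^{-\frac12|H_ku-\mu'_k|^2},$$

with $w_i,o_k>0$. Its objective is $J(u)=\frac12|u|^2+h(u)-f(u)$, and its control law is $\pi\propto e^{-J}$. Its parameters are:

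- the *target weight* $W=\max(2,\sum_iw_i)$;
- the *anisotropy* $\kappa$, the least number at least $1$ with $G_i^TG_i\preceq\kappa\,G_j^TG_j$ for all $i,j$;
- the *obstacle curvature* $\Lambda=\|\sum_ko_kH_k^TH_k\|$.

In an LMG, none of these parameters depends on the current state.

**Theorem 1.** *If $\Lambda\le1$ and $\kappa<\infty$, then for every $\varepsilon\in(0,1)$ the control law can be sampled within $\varepsilon$ in time*

$$\exp\left(O(\kappa\log^2W)\right)\mathrm{poly}(s,1/\varepsilon).$$

*Proof:* The Hessian of $e^{-\frac12|Hu-\mu|^2}$ is at least $-H^TH$. Hence the probability law $\nu\propto\exp(-\frac12|u|^2-h)$ is log-concave, and $\pi\propto e^f\nu$. If there are no targets, Fact 1 finishes the proof. Otherwise we proceed in four steps. The algorithm may use any upper bound on $\kappa$ that is accurate to a factor of two.

*1) Expansion.* For a sequence $\mathbf i=(i_1,\dots,i_M)$ of target indices, put

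$$p(\mathbf i)=\frac1{M!}\prod_{j=1}^Mw_{i_j}\int e^{-\sum_j\ell_{i_j}}d\nu,\qquad \tau_{\mathbf i}\propto e^{-\sum_j\ell_{i_j}}\nu .$$

Let $Z_M=\int f^Md\nu\le W^M$ and $Z=\int e^fd\nu=\sum_MZ_M/M!\ge1$. Expanding $e^f$ gives

$$\pi=\sum_{\mathbf i}\frac{p(\mathbf i)}Z\,\tau_{\mathbf i},$$

where the sum is over sequences of all lengths. Each $\tau_{\mathbf i}$ is log-concave, so it suffices to sample $\mathbf i$.

Set $M_0=\lceil e^2W+\log(20/\varepsilon)\rceil$. The sequences longer than $M_0$ have total probability at most $\sum_{M>M_0}(eW/M)^M\le\varepsilon/20$.

*2) The proposal.* Fix $M\ge1$. Given the first $j\ge1$ indices, define

$$L_j=\frac1j\sum_{r\le j}\ell_{i_r},\qquad \tau_j\propto e^{-ML_j}\nu,\qquad K_j=\frac{\mathrm{KL}(\tau_j\|\nu)}M. \tag{1}$$

Note that $L_j$ is multiplied by the final length $M$, and not by $j$. Let $\gamma_j=\max(0,1-4\kappa/j)$. When $\gamma_j>0$, put $a_{ij}=\mathrm E_{\tau_{j-1}}[\ell_i]$ and compute estimates satisfying

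$$(1-1/M)\,a_{ij}\le\hat a_{ij}\le a_{ij}\qquad\text{for all }i. \tag{2}$$

Draw $i_j$ from

$$q_j(i)=\frac{w_ie^{-\gamma_j\hat a_{ij}}}{n_j},\qquad n_j=\sum_iw_ie^{-\gamma_j\hat a_{ij}}.$$

Here and below, a product with $\gamma_j=0$ is read as zero. Write $q(\mathbf i)=\prod_jq_j(i_j)$, with $q=1$ for the empty sequence.

By Fact 3, the variance of $\ell_i$ under $\tau_{j-1}$ is $O(a_{ij}^2)$. So Fact 1 and Chebyshev's inequality give empirical means with relative error $1/(3M)$, in time polynomial in $s$, $M$ and the inverse failure probability. Multiplying them by $1-1/(2M)$ gives (2).

*3) The proposal dominates.* We claim that, whenever (2) holds, every sequence satisfies

$$p(\mathbf i)\le C_*Z\,q(\mathbf i),\qquad C_*=\exp\left(5\kappa(2+\log W)^2\right). \tag{3}$$

This is clear for $M=0$. For $M\ge1$, Lemma 1 of the Appendix and the upper bound in (2) give

$$M!\,p(\mathbf i)\le\prod_jw_{i_j}e^{-\gamma_j(\hat a_{i_jj}+K_{j-1})}=q(\mathbf i)\prod_jn_je^{-\gamma_jK_{j-1}}.$$

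Put $\alpha_j=(1-1/M)\gamma_j$. The lower bound in (2) and Lemma 2 give

$$n_je^{-\gamma_jK_{j-1}}\le\sum_iw_ie^{-\alpha_j(a_{ij}+K_{j-1})}\le W^{1-\alpha_j}Z_M^{\alpha_j/M}.$$

Let $U=\sum_j(1-\alpha_j)$. Then $U\le M$ and $U\le1+4\kappa(1+\log M)$. Since $Z_M/M!\le Z$ and $Z\ge1$,

$$\frac{p(\mathbf i)}{q(\mathbf i)}\le\left(\frac{W^M}{M!}\right)^{U/M}\left(\frac{Z_M}{M!}\right)^{1-U/M}\le\left(\frac{eW}M\right)^UZ.$$

If $M\ge eW$, the last expression is at most $Z$. Otherwise $U\le1+4\kappa(2+\log W)$ and $eW/M\le eW$. This proves (3).

*4) Correction.* A *trial* draws $M$ uniformly from $\{0,\dots,M_0\}$ and draws $\mathbf i$ as in step 2. It then uses Fact 1 to compute $\hat p$ within a factor $1\pm\varepsilon/20$ of $p(\mathbf i)$. Its score is $r=(M_0+1)\hat p/q(\mathbf i)$.

Run the independence Metropolis chain [8] on trials. At each step, generate a new trial with score $r'$ and move to it with probability $\min(1,r'/r)$.

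For the analysis, first replace any estimate that violates its tolerance by the exact value. Include the random seeds of all estimators in the state of the chain. For fixed seeds, $q$ is a probability law on the sequences of each length.

The stationary law is the law of a trial weighted by its score. Its marginal on $\mathbf i$ is therefore proportional to the average of $\hat p$ over the seeds. This marginal is within $\varepsilon/4$ of $p/Z$.

By (3), every score is at most $r_{\max}=(1+\varepsilon/20)(M_0+1)C_*Z$. The mean score is at least $(1-\varepsilon/20)^2Z$. Since $\min(1,r'/r)\ge r'/r_{\max}$, the transition kernel from any state dominates the stationary law multiplied by

$$\frac{\mathrm E[r]}{r_{\max}}\ge\frac1{2(M_0+1)C_*}.$$

After $\lceil2(M_0+1)C_*\log(4/\varepsilon)\rceil$ steps, the chain is thus within $\varepsilon/4$ of stationarity. Output a sample of $\tau_{\mathbf i}$ within $\varepsilon/4$.

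Finally, choose the failure probabilities so that their sum over all calls is at most $\varepsilon/4$. The actual algorithm then agrees with the analyzed one except with that probability. Every call to Fact 1 meets its hypotheses with size parameter $\mathrm{poly}(s,\log M_0)$. Weights and scores are stored as logarithms. The total time is polynomial in $C_*$, $M_0$, $s$ and $1/\varepsilon$. ■

### A. Interpretation of the Result

The control law is a mixture of log-concave laws, one for each list of targets. Relevant lists can have length of order $W$, so there are exponentially many. The sampler builds a list one entry at a time, treating the entries chosen so far as representative of the whole list. At entry $j$, this loses a factor $W^{O(\kappa/j)}$. The harmonic sum of these exponents gives $\kappa\log^2W$.

### B. Implications

**Final Costs:** If the targets occur only in the final cost and share a covariance, then $\kappa=1$ for any linear dynamics.

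**Running Costs:** For the point mass $x'=x+u$ with horizon $T$ and spherical targets of variance $\sigma^2$, we have $\kappa\le1+T/\sigma^2$.

**Obstacles:** Their number, shapes and total weight do not enter the exponent. Only the condition $\Lambda\le1$ is used.

**Trajectories:** If the hypotheses hold at each time, $T$ calls with accuracy $\varepsilon/T$ sample the controlled trajectory within $\varepsilon$.

### C. Relationship to Previous Work

Path integral methods [2] reweight passive samples. Their worst-case cost is exponential in the range of $Q$, which can be as large as $W$ even without obstacles.

The closest algorithmic work concerns the mode of a positive Gaussian mixture. Lee et al. [9] and Luo et al. [10] approximate it to relative error $\varepsilon$ in time $\exp(\mathrm{polylog}(n/\varepsilon)/\varepsilon^2)$, up to polynomial factors. Resolving $e^f$ calls for $\varepsilon\approx1/W$, where this bound is exponential in $W^2$. These methods neither sample $e^f$ nor allow obstacles. Luo et al. ask whether mode finding is hard for positive Gaussian mixtures. Our lower bounds use obstacles and concern a different problem.

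Simulated tempering samples certain mixtures of log-concave laws in time polynomial in the number of components [11]. Here that number is exponential. Koehler, Lee and Risteski [12] combine variational inference with Markov chains for Ising models, at a cost exponential in the number of outlying eigenvalues. We make no low-rank assumption. Theorem 3 is analogous to the spectral threshold for Ising models [13], [14].

Several ingredients are standard. Lemma 2 is the mean-field lower bound combined with Hölder's inequality. The proof of Lemma 1 adapts the logarithmic regret analysis of follow-the-leader [15] to distributions over controls. Reading a regret bound as a likelihood ratio bound comes from universal prediction [16]. The grouping of Boolean variables in Section IV follows parameterized lower bounds such as [17], and the cubic form in Section V is Nesterov's [18].

## IV. Optimality of the Exponent

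We now show that arbitrarily faint obstacles already force the running time of Theorem 1. The targets create a whole sphere of optimal controls in dimension of order $\kappa\log W$. The obstacles then hide order $\log W$ bits in each coordinate.

**Theorem 2.** *Assume rETH. There is a constant $c>0$ with the following property. For every fixed $\kappa\ge1$ and $\lambda>0$, no randomized algorithm samples within $1/4$ the control law of every problem with anisotropy at most $\kappa$ and $\Lambda\le\lambda$ in time*

$$\exp(c\,\kappa\log^2W)\,\mathrm{poly}(s).$$

*Proof:* We may assume $\lambda\le1$. Take a 3-CNF formula with $N$ variables and $1\le m\le8N^3$ clauses. Put

$$b=\left\lceil\sqrt{N/\kappa}\right\rceil,\qquad d=\lceil N/b\rceil+1\le\kappa b+2.$$

Split the variables into $d-1$ blocks of at most $b$ variables. Let $R$ be the least integer with $R^2\ge16+8d/\kappa$. Set $w=de^{R^2/2}$ and $Y=2\sqrt w$.

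*1) A sphere of minimizers.* For a unit vector $\zeta$, let

$$G_\zeta=\kappa^{-1/2}I+(1-\kappa^{-1/2})\zeta\zeta^T.$$

Then $I/\kappa\preceq G_\zeta^TG_\zeta\preceq I$. With $\zeta$ uniform on the sphere and $z=\zeta^Ty$, define

$$f_0(y)=w\,\mathrm E\,e^{-\frac12|G_\zeta y-R\zeta|^2}=d\,e^{-|y|^2/(2\kappa)}\,\mathrm E\left[e^{-(1-1/\kappa)z^2/2}\cosh(Rz)\right].$$

The function $J_0(y)=\frac12|y|^2-f_0(y)$ is radial. If $|y|\le1/(2R)$, then $J_0(y)\ge-d\cosh(1/2)>-1.2d$.

If $|y|^2=2d/R^2$, then $\mathrm Ez^2=2/R^2$ and $\mathrm Ez^4\le12/R^4$. The expression in brackets is at least $(1-z^2/2)(1+R^2z^2/2)$, so its mean is at least $2-4/R^2\ge7/4$. Also $e^{-|y|^2/(2\kappa)}\ge7/8$. Hence

$$J_0(y)\le\frac d{16}-\frac{49d}{32}<-1.4d.$$

The minimum $J_0^*<-1.4d$ is therefore attained on a whole sphere, of some radius $r^*>1/(2R)$. Since $f_0\le w$, we also have $r^*<Y$.

*2) Obstacles.* Let $\rho=1/(2Rd\,2^b)$ and $\mathcal G=\{k\rho:k\in\mathbb Z,\ |k\rho|\le Y+\rho\}$. Label the grid point $k\rho$ by $k\bmod2^b$, read as an assignment to a block. A vector with $|y|\le Y$ is *decoded* by rounding its first $d-1$ coordinates to $\mathcal G$ and reading their labels. Set

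$$a=\log(35m),\qquad\sigma^2=\frac{\rho^2}{8a},\qquad\theta=\frac{\lambda\sigma^2}{2m|\mathcal G|^3},\qquad\Delta=\frac{\theta e^{-3a}}5.$$

Each clause involves a set $I$ of at most three blocks. For each $g\in\mathcal G^I$ whose labels falsify that clause, add the obstacle

$$\theta\exp\left(-\frac{|y_I-g|^2}{2\sigma^2}\right).$$

There are at most $m|\mathcal G|^3$ obstacles, so $\Lambda\le\lambda/2$. Their sum $h$ has two properties.

- If $|y|\le Y$ and $y$ decodes to a falsifying assignment, some obstacle has $|y_I-g|^2\le3\rho^2/4$. Thus $h(y)\ge\theta e^{-3a}=5\Delta$.
- If the first $d-1$ coordinates of $y$ lie in $\mathcal G$ and their labels satisfy the formula, then

$$h(y)\le m\theta\sum_{k\in\mathbb Z^3\setminus\{0\}}e^{-4a|k|^2}\le7m\theta e^{-4a}=\Delta.$$

*3) Finitely many targets.* Draw independent uniform directions $\zeta_1,\dots,\zeta_n$, and put

$$f(y)=\frac wn\sum_{i=1}^ne^{-\frac12|G_{\zeta_i}y-R\zeta_i|^2}.$$

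Each exponential is $1$-Lipschitz and takes values in $[0,1]$. Apply Hoeffding's inequality on a $\Delta/(4w)$-net of the ball $|y|\le Y$. For $n=O\big((w/\Delta)^2d\log(Yw/\Delta)\big)$, with probability at least $9/10$,

$$|f-f_0|\le\Delta\quad\text{on that ball}.$$

Assume this event, and let $J=\frac12|y|^2+h-f$.

*4) Near-minimizers solve the formula.* Suppose the formula is satisfiable. Encode a solution by $d-1$ grid points in $[0,2^b\rho)$. This vector has norm at most $1/(2R)<r^*$, so a suitable last coordinate extends it to a point $y^*$ with $|y^*|=r^*$. Then $J(y^*)\le J_0^*+2\Delta$.

Let $y$ satisfy $J(y)\le\min J+\Delta$. Then $J(y)\le J_0^*+3\Delta<0$, which forces $|y|\le Y$. Consequently

$$h(y)=J(y)-J_0(y)+f(y)-f_0(y)\le4\Delta.$$

By the first property of $h$, the point $y$ decodes to a satisfying assignment.

There is a slack of $\Delta$ in this conclusion, and of $\lambda/2$ in the bound on $\Lambda$. This lets us round the data to rationals and, if desired, append small rows to make each obstacle's precision matrix nonsingular. To preserve the anisotropy bound, round $\kappa^{-1/2}$ upward and each $\zeta_i$ toward zero.

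*5) Running time.* We have $R^2=O(b)$. For fixed $\kappa,\lambda$ and large $N$, also $\log(N/\lambda)\le b$. Thus $d$, $w$, $|\mathcal G|$, $1/\sigma$, $1/\Delta$ and $n$ are all $e^{O(b)}$, with absolute implied constants.

Apply Lemma 3 with $P=e^{O(b)}$ and $P\ge1/\Delta$. The resulting problem has size $e^{O(b)}=2^{o(N)}$ and satisfies

$$\kappa\log^2W=O(\kappa b^2)=O(N),$$

again with an absolute constant. One call to the supposed sampler finds a satisfying assignment, when there is one, with probability at least $\frac9{10}(1-\frac18-\frac14)>\frac12$. The assignment can be checked. This decides 3-SAT in time $2^{O(cN)+o(N)}$, contradicting rETH for small enough $c$. ■

## V. The Obstacle Threshold

The constant $1$ in Theorem 1 cannot be increased. Just above it, one obstacle can turn the minimizer of the control cost into a sphere of minimizers, in arbitrarily high dimension.

**Theorem 3.** *Fix $\lambda>1$. Sampling the control law within $1/4$ is NP-hard under randomized reductions for problems with $\Lambda\le\lambda$. This holds when all Gaussians have the same spherical covariance and the total weight is polynomial in $d$, under either of the following further restrictions:*

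*(a) there is exactly one obstacle;*

*(b) there are no targets.*

*Proof:* Take a graph with at least one edge and clique number $\omega$. Introduce a coordinate $x_a$ for each vertex and $z_e$ for each edge. Let $y=(x,z)\in\mathbb R^d$ and

$$\phi(y)=\sum_{e=\{a,b\}}z_ex_ax_b.$$

The Motzkin–Straus theorem [19] states that the maximum of $\sum_{\{a,b\}}X_aX_b$ over the probability simplex, with the sum over edges, is $\frac12(1-1/\omega)$. Apply Cauchy–Schwarz in $z$, and use $\max|z||x|^2=2/(3\sqrt3)$ on the unit sphere. This gives Nesterov's identity [18]:

$$\max_{|y|=1}|\phi(y)|=\phi_\omega,\qquad\phi_k=\sqrt{\tfrac2{27}(1-1/k)}.$$

For $2\le k\le d$, we have $\phi_k-\phi_{k-1}\ge1/(8d^2)$.

*1) Encoding the cubic.* Let $\eta=d^{-5}$. For each monomial $y_ay_by_c$ of $\phi$, form

$$\frac14\sum_{\substack{\sigma\in\{\pm1\}^3\\ \sigma_1\sigma_2\sigma_3=1}}e^{\eta(\sigma_1y_a+\sigma_2y_b+\sigma_3y_c)}=\prod_{j\in\{a,b,c\}}\cosh(\eta y_j)+\prod_{j\in\{a,b,c\}}\sinh(\eta y_j).$$

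Let $S(y)$ be the sum of these expressions plus $\sum_j(d-d_j)\cosh(\eta y_j)$, where $d_j\le d$ counts the monomials containing $y_j$. Then $S(y)=\sum_ic_ie^{\mu_i^Ty}$ with $c_i\ge0$, $\sum_ic_i\le2d^2$ and $|\mu_i|\le\sqrt3\eta$. On any ball of fixed radius,

$$S(y)=S(0)+\tfrac d2\eta^2|y|^2+\eta^3\phi(y)+O(d^2\eta^4). \tag{4}$$

Moreover,

$$e^{-|y|^2/2}S(y)=\sum_ic_ie^{|\mu_i|^2/2}e^{-|y-\mu_i|^2/2}$$

is a positive sum of unit-covariance Gaussians, with total weight at most $4d^2$.

*2) One obstacle selects a sphere.* Put $\lambda_0=(1+\lambda)/2$ and

$$\psi(y)=\tfrac12|y|^2+\lambda_0e^{-|y|^2/2}.$$

Its minimum is $1+\log\lambda_0$, which is below $\psi(0)$ by $g=\lambda_0-1-\log\lambda_0>0$. With $\theta=g/(32d^2)$, define

$$J_\pm(y)=\psi(y)\mp\theta e^{-|y|^2/2}S(y).$$

The perturbation has total weight at most $g/8<\lambda-\lambda_0$. Thus $J_+$ satisfies (a), $J_-$ satisfies (b), and both have $\Lambda<\lambda$.

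*3) Decoding.* Let $\Delta=\theta\eta^4$ and suppose $J_\pm(y)\le\min J_\pm+\Delta$. Then $\psi(y)\le\min\psi+g/2$. Hence $|y|\in[r_1,r_2]$, for positive constants depending only on $\lambda$.

Compare $y$ with a point of the same norm that maximizes $\pm\phi$. The radial terms cancel, and $\phi$ is odd, so (4) gives

$$\pm\phi(y/|y|)\ge\phi_\omega-O_\lambda(d^2\eta).$$

For large $d$, the error is less than $1/(8d^2)$. Therefore $\omega\ge k$ implies $|\phi(y/|y|)|>\phi_{k-1}$. If $\omega<k$, no nonzero $y$ satisfies this inequality.

Rounding the weights to polynomially many bits preserves these conclusions. Now apply Lemma 3 with $P=\mathrm{poly}(d)$ and $P\ge1/\Delta$. It preserves the restrictions and keeps the total weight polynomial. One sample then decides whether $\omega\ge k$, with one-sided error at most $3/8$. ■

The same bounds govern the alternative suggested in [3], which is to compute the mode of the control law.

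**Corollary 1.** *Let $P$ be as in Lemma 3. If $\Lambda\le1$ and $\kappa<\infty$, a control with $J(u)\le\min J+1/P$ can be found with probability at least $3/4$ in time $\exp(O(\kappa\log^2P))\,\mathrm{poly}(s)$. Theorems 2 and 3 also hold for this task, with $P$ in place of $W$ in Theorem 2 and with $P$ polynomial in $d$ in Theorem 3.*

*Proof:* Combine Lemma 3 with Theorem 1 for $\varepsilon=1/8$. The two lower-bound proofs use the sampler only to obtain such a control. ■

## VI. Conclusions

For LMGs with linear dynamics and Gaussian costs, an analytical value function does not ensure a tractable control law. When the obstacle curvature is at most $1$, the law can be sampled with overhead $\exp(O(\kappa\log^2W))$, and under rETH this exponent is optimal for every fixed $\kappa$. Any larger curvature bound admits NP-hard problems. Without targets, this is a transition directly from polynomial time to NP-hardness.

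These are worst-case results, and the sampler is not offered as a practical implementation. Theorem 2 uses narrow obstacles, however faint, so we have not determined the exact exponent when there are no obstacles at all. We also have not extended the sampler to Gaussians multiplied by polynomials.

## VII. Appendix

Lemmas 1 and 2 use the notation of the proof of Theorem 1, with $M\ge1$ fixed.

**Lemma 1.** *Every sequence of length $M$ satisfies*

$$-\log\int e^{-\sum_j\ell_{i_j}}d\nu\ \ge\ \sum_{4\kappa<j\le M}\gamma_j\,(a_{i_jj}+K_{j-1}).$$

*Proof:* Since $\kappa<\infty$, all $G_i$ have the same kernel. Pass to the marginal on its orthogonal complement. This marginal is log-concave by Prékopa's theorem [20], and the quantities in the statement are unchanged. We may thus assume that each $G_i^TG_i$ is positive definite. If the complement is trivial, all $\ell_i$ are constant and the claim is immediate.

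Let

$$\Phi_j=-\frac jM\log\int e^{-ML_j}d\nu\ge0.$$

The left side of the claim is $\Phi_M$. By (1), any law $\tau$ for which the terms are finite satisfies

$$\frac jM\mathrm{KL}(\tau\|\tau_j)=\frac jM\mathrm{KL}(\tau\|\nu)+j\,\mathrm E_\tau[L_j]-\Phi_j. \tag{5}$$

Taking $\tau=\tau_j$ gives $\Phi_j=j(K_j+\mathrm E_{\tau_j}[L_j])$. For $j>4\kappa$, put $c_j=a_{i_jj}+K_{j-1}\ge0$. Taking $\tau=\tau_{j-1}$ in (5) then gives

$$\Phi_j=\Phi_{j-1}+c_j-\frac jM\mathrm{KL}(\tau_{j-1}\|\tau_j). \tag{6}$$

Let $S=\nabla^2L_j$ and write $|v|_*^2=v^TS^{-1}v$. Since $S$ is an average of matrices $G_r^TG_r$, we have $G_i^TG_i\preceq\kappa S$ for every $i$. It follows that $|\nabla\ell_i|_*^2\le2\kappa\ell_i$. By convexity, $|\nabla L_{j-1}|_*^2\le2\kappa L_{j-1}$ as well.

The potential of $\tau_j$ has Hessian at least $MS$, and

$$\log\frac{d\tau_{j-1}}{d\tau_j}=\frac Mj(\ell_{i_j}-L_{j-1})+\text{const}.$$

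Fact 2 therefore yields

$$\frac jM\mathrm{KL}(\tau_{j-1}\|\tau_j)\le\frac1{2j}\mathrm E_{\tau_{j-1}}|\nabla\ell_{i_j}-\nabla L_{j-1}|_*^2\le\frac{2\kappa}j\mathrm E_{\tau_{j-1}}[\ell_{i_j}+L_{j-1}].$$

The last expectation is at most $c_j+\Phi_{j-1}/(j-1)$, because $K_{j-1}\ge0$. Substituting in (6),

$$\Phi_j\ge\left(1-\frac{2\kappa}{j(j-1)}\right)\Phi_{j-1}+\left(1-\frac{2\kappa}j\right)c_j.$$

Both coefficients lie in $[0,1]$. Iterate from $\Phi_{\lfloor4\kappa\rfloor}\ge0$. Since $\sum_{r>j}\frac1{r(r-1)}=\frac1j$, the coefficient of $c_j$ in the resulting bound on $\Phi_M$ is at least $(1-2\kappa/j)^2\ge\gamma_j$. ■

**Lemma 2.** *Let $\tau$ have finite second moments and finite $K=\mathrm{KL}(\tau\|\nu)/M$. For every $\alpha\in[0,1]$,*

$$\sum_iw_ie^{-\alpha(\mathrm E_\tau[\ell_i]+K)}\le W^{1-\alpha}Z_M^{\alpha/M}.$$

*Proof:* Convexity of log-sum-exp gives $\log\sum_iw_ie^{-\mathrm E_\tau[\ell_i]}\le\mathrm E_\tau[\log f]$. The Gibbs variational inequality gives $M\,\mathrm E_\tau[\log f]-\mathrm{KL}(\tau\|\nu)\le\log Z_M$. Together they prove the case $\alpha=1$. The general case follows from Hölder's inequality,

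$$\sum_iw_ix_i^\alpha\le\Big(\sum_iw_i\Big)^{1-\alpha}\Big(\sum_iw_ix_i\Big)^\alpha.\quad■$$

**Lemma 3.** *Given a Gaussian control problem, let $P\ge2$ be an integer that is at least each of*

$$d,\qquad\sum_iw_i+\sum_ko_k,\qquad1+\sum_iw_i\|G_i\|^2+\sum_ko_k\|H_k\|^2.$$

*Put $\beta=64P^4$. Multiply all weights by $\beta$ and divide all $G_i,H_k$ by $\sqrt\beta$. The new problem has the same $\kappa$ and $\Lambda$, and total weight at most $64P^5$. If $u$ follows its control law, then $y=u/\sqrt\beta$ satisfies $J(y)\le\min J+1/P$ with probability at least $7/8$.*

*Proof:* The claims about the parameters are immediate, and $y$ has density proportional to $e^{-\beta J}$. Let $J^*=\min J\le J(0)\le P$.

The Hessian of $e^{-\frac12|Gu-\mu|^2}$ has norm at most $\|G\|^2$. Hence $\nabla^2J\preceq PI$, and

$$\int e^{-\beta J}\ge e^{-\beta J^*}\left(\frac{2\pi}{\beta P}\right)^{d/2}.$$

Since $J(y)\ge\frac12|y|^2-P$,

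$$\int_{J>J^*+1/P}e^{-\beta J}\le e^{-(\beta-1)(J^*+1/P)}\,e^P(2\pi)^{d/2}.$$

The failure probability is therefore at most

$$\exp\left(2P-\frac{\beta-1}P\right)(\beta P)^{P/2}<\frac18.\quad■$$
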